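# No Free Lunch Theorems for Small Sets of Cost Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many cost functions it takes to produce the no free lunch phenomenon. Suppose algorithms are judged by the best cost found after each of up to $m$ evaluations, and that there are at least $m$ cost values. We show that the average over all cost functions can be replaced, to within $\epsilon$ and for every adaptive algorithm at once, by an average over

$$\exp\big((1+o(1))\ln(1/\epsilon)\ln^2 m\big)$$

functions. The exponent is optimal, including its leading constant, however the functions are weighted. Here $\epsilon\to0$ more slowly than any negative power of $m$, and the search space may be exponentially larger than $m$. We find the leading constant for the $k$ best costs as well. We then show that quasi-polynomial size remains necessary for every fixed error below $1/2$, and that a no free lunch theorem holds for efficiently computable cost functions, even against algorithms with unlimited resources.

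## 1 Introduction

A search algorithm evaluates an unknown cost function $f:\mathcal X\to\mathcal Y$ at one point after another, looking for low values. The no free lunch (NFL) theorem of Wolpert and Macready [1] says that the resulting histogram of costs, averaged over all $f$, has the same distribution for every algorithm. The usual objection is that this average is enormous, and consists almost entirely of functions that nobody could write down.

Much later work has therefore tried to shrink it. Schumacher, Vose and Whitley [2] showed that a set of functions equalizes all algorithms under all measures of the sequence of costs exactly when it is closed under permutations of $\mathcal X$. Igel and Toussaint [3], Streeter [4] and English [5] extended this to weighted averages. Smaller sets are possible if only selected algorithms are compared [6, 7]. Closest to the present paper, Griffiths and Orponen [8] kept all algorithms but measured only the best value found. They related exact NFL results for bounded searches to block designs, and obtained families that are not closed under permutation. In the other direction, limits on the complexity of $f$ have been studied as a way to escape the theorem [4, 9].

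These results do not say how small the average can be. We answer that question for the best few costs found, allowing a vanishing error. For example, take $\mathcal X=\{0,1\}^d$, a budget and a number of cost values both equal to a fixed power of $d$, and an error of one percent. A set closed under permutation needs $2^{\Omega(2^d)}$ functions to reproduce the full average. The true requirement is $d^{\Theta(\log d)}$.

Section 2 states the main theorem and proves its two halves. Section 3 treats errors that do not tend to zero. Section 4 gives an explicit family, larger than the optimal one but with a stronger guarantee. Section 5 discusses implications and open problems. Three estimates are proven in appendices, which can be left for a second reading.

A related problem arises in hashing. Min-wise independent families [10, 11, 12] imitate the minimum of a random function on a set of points fixed in advance. A search algorithm, by contrast, chooses its points after seeing earlier costs. Naor and Yogev [13] studied such adaptive queries for Bloom filters, using memory linear in the number of queries against unbounded adversaries, and learning algorithms as attacks.

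We borrow several tools. Our upper bound adapts random tree codes and the path metric of sequential decoding [14]. Our lower bound uses majority-vote learning from queries and counterexamples [15, 16]. Section 4 applies inclusion–exclusion to limited independence, as in [11].

## 2 The Smallest Average with No Free Lunch

Let $|\mathcal X|=n$ and $\mathcal Y=\{1,\dots,q\}$, with $q\ge2$. Fix a budget $m\le n$, and put $M=\min(m,q)$. As in [1], an algorithm $a$ maps the points and costs seen so far to an unvisited point. Its memory and computation are unlimited, and it may be designed for the prior $P(f)$ at hand.

Let $C_t(\theta)$ be the number of the first $t$ costs that are at most $\theta$, that is, the sum of the lowest $\theta$ bins of the histogram. The event $C_t(\theta)\ge j$ says that the $j$th best cost is at most $\theta$. Averaged uniformly over all $f$, the successive costs are independent and uniform for every algorithm [1], so $C_t(\theta)$ is binomial.

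Call a prior **$(k,\epsilon)$-faithful** if

$$\Big|\sum_f P(f)\Pr\big(C_t(\theta)\ge j\mid f,a\big)-\Pr\big(\mathrm{Bin}(t,\theta/q)\ge j\big)\Big|\le\epsilon \tag{1}$$

for every algorithm $a$, every $t\le m$, every $\theta\in\mathcal Y$ and every $j\le k$. Under such a prior any two algorithms tie to within $2\epsilon$. It is enough to check deterministic algorithms. Conditioning on an algorithm's coins extends Eq. (1) to stochastic algorithms, and to times $t\le m$ determined by those coins.

Let $K$ be the least number of functions in the support of a $(k,\epsilon)$-faithful prior. Write $L=\ln(1/\epsilon)$, and for $r\ge k$ put

$$I(r)=\frac12\int_k^r\Big(1-\frac ky\Big)^2dy=\frac{r^2-k^2}{2r}-k\ln\frac rk. \tag{2}$$

Define $\rho>k$ by $I(\rho)=L$. The integral shows that $k+2L\le\rho\le2k+8L$.

**Theorem:** Suppose that $M\to\infty$, $\epsilon\to0$, $\ln(k/\epsilon)=o(\ln M)$ and $\ln\ln n=O(\ln M)$. Then

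$$\ln K=\big(\tfrac12+o(1)\big)\,\rho\,\ln^2M. \tag{3}$$

The upper bound is attained by an equally weighted list of functions, with repetitions allowed. The lower bound holds for arbitrary weights, and without the condition on $n$.

If $k=o(L)$ then $\rho\sim2L$, and if $L=o(k)$ then $\rho\sim k$. The usual measure of performance, the best cost so far, belongs to the first case.

**Corollary:** For $k=1$, under the same conditions,

$$K=(1/\epsilon)^{(1+o(1))\ln^2M}. \tag{4}$$

Closure under permutation cannot give anything this small. Let $\epsilon\le1/10$ and $\theta=\lfloor q/2\rfloor$. By Eq. (1), random search first reaches $\theta$ at its second step with probability at least $2/9-2\epsilon\ge1/45$. So some $f$ in the support has $N$ points of cost at most $\theta$, where $N(n-N)\ge n(n-1)/45$. That function has at least $\binom nN=2^{\Omega(n)}$ rearrangements.

Some restriction on what is measured is unavoidable, since reproducing the whole sequence of $m$ costs to within $\epsilon$ in total variation takes at least $(1-\epsilon)q^m$ functions. The comparison with the full average is needed too, since all algorithms tie trivially on a constant function.

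The lower bound can be read as a guarantee that algorithms differ. Suppose a prior has fewer than $K$ functions and random search satisfies Eq. (1) with error $\epsilon/2$. Then some algorithm differs from random search by more than $\epsilon/2$. This effect is due to adaptivity. For algorithms that ignore the costs they see, Hoeffding's inequality and a union bound show that $O(\epsilon^{-2}m\ln(nq))$ randomly chosen functions suffice.

In the proofs we use that $\rho\to\infty$, and that $k$, $\rho$ and $1/\epsilon$ are all $M^{o(1)}$. We also use

$$\Pr\big(\mathrm{Bin}(t,p)<k\big)\le2^ke^{-tp/2}, \tag{5}$$

which is Markov's inequality for $2^{-\mathrm{Bin}(t,p)}$. When $tp\ge4\rho$ this bound is at most $e^{-\rho}\le\epsilon^2$.

### 2.1 Proof that few functions suffice

We build $f$ as a minimum of layers, with deeper layers holding rarer and lower costs. An algorithm may learn the shallow layers completely. We track a "front" beyond which the layers still look random, and show that the best costs found almost always lie beyond it.

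Fix $\gamma\in(0,1)$ and put $r=(1+\gamma)\rho$. Let $\delta$ be the reciprocal of a large integer that depends only on $\gamma$. It suffices to obtain error $\epsilon/2$ up to time

$$m'=\min(m,\lceil4\rho q\rceil)=M^{1+o(1)}.$$

Indeed, if $m'<m$, Eq. (5) then puts both probabilities in Eq. (1) in $[1-\epsilon,1]$ at time $m'$, and both increase with time.

**Layers.** Set

$$p_i=e^{-i\delta},\qquad J=\lceil\delta^{-1}\ln(m'/\epsilon^2)\rceil,\qquad \eta=\delta/\lceil k/\epsilon^2\rceil,\qquad b=\ln(1/\eta).$$

Thus $J\delta\sim\ln M$, $m'p_J\le\epsilon^2$ and $1\le b=o(\ln M)$.

An *ideal vector* $Z=(Z_1,\dots,Z_J)$ has independent entries. To draw $Z_i$, choose a uniform number in $(p_i,1]$. If it is at most $p_{i-1}$, round it up to a power of $e^{-\eta}$. Otherwise put $Z_i=\infty$. So $Z_i$ is finite with probability

$$\pi_i=(p_{i-1}-p_i)/(1-p_i),$$

where $\pi_1=1$ and $\pi_i\le1/2$ for $i\ge2$. Every possible value of $Z_i$ has probability at least $\eta p_i=e^{-u_i}$, where $u_i=i\delta+b$.

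The cost of a vector is $\lceil q\min_iZ_i\rceil$. Since $\prod_{l>i}(1-\pi_l)=(1-p_i)/(1-p_J)$, the minimum is distributed as a uniform number in $(p_J,1]$, rounded up. The probability of a cost at most $\theta$ therefore lies between $e^{-\eta}\theta/q-p_J$ and $\theta/q$.

Deleting each success with probability $1-e^{-\eta}$ affects the first $k$ successes with probability at most $k\eta$. Hence, up to time $m'$, independent ideal vectors reproduce the binomial probabilities in Eq. (1) to within

$$k\eta+m'p_J\le2\epsilon^2. \tag{6}$$

**The front.** Give layer $i$ the capacity

$$\kappa_i=r\delta^2i+11\rho b/\delta.$$

For a list of possible vectors $z^1,\dots,z^t$, let $s_i=-\sum_{h\le t}\ln\Pr(Z_i=z_i^h)$ be the surprisal of layer $i$. The *front* of the list is the largest $j\in\{0,\dots,J\}$ that maximizes $\sum_{i\le j}(s_i-\kappa_i)$. Appending a vector adds a nondecreasing function of $j$ to this sum, so the front never retreats. Appendix A proves the following.

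**Lemma A:** Take $t\le m'$ independent ideal vectors. With probability $1-o(\epsilon)$, uniformly in $t$, either the front is $0$ or at least $k$ of the vectors have a finite entry beyond the front.

**The functions.** Take a tree of depth $J$ in which each node of depth $i-1$ has

$$B_i=\lceil\Gamma e^{\kappa_i+u_J}\rceil$$

children. Each node of depth $i$ carries a table assigning a possible value of $Z_i$ to every $x\in\mathcal X$. The tables on the path to a leaf give each $x$ a vector, and hence a cost. Our list consists of the cost functions of the leaves.

A *pattern* $\omega$ assigns possible vectors to at most $m'$ distinct points. Call $(j,\omega)$ *safe* if

$$\sum_{j<i\le l}(\kappa_i+u_J-s_i(\omega))\ge0\quad\text{for every }l>j.$$

Appendix B proves the following.

**Lemma B:** For some $\Gamma=M^{O(1)}$ the tables can be chosen as follows. For every safe $(j,\omega)$ and every node $v$ of depth $j$, the fraction of leaves below $v$ that agree with $\omega$ in all layers beyond $j$ is

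$$\big(1+O(\epsilon^2/m')\big)\prod_{i>j}e^{-s_i(\omega)}. \tag{7}$$

**The coupling.** Run a deterministic algorithm on a uniformly random leaf. Let $\omega_t$ be the pattern of that leaf at the first $t$ points visited, and let $j_t$ be its front. This pattern determines the costs seen, and therefore the next point $x$.

The run produces a given attainable $\omega_t$ exactly when the leaf agrees with it. So, given $\omega_t$ and the leaf's ancestor $v$ at depth $j_t$, the leaf is uniform among those below $v$ that agree with $\omega_t$ beyond $j_t$.

By the definition of the front, $(j_t,\omega_t)$ is safe. It remains safe when any vector at $x$ is appended, because each $s_i$ grows by at most $u_J$. Divide the two corresponding instances of Eq. (7) and average over $v$. Given $\omega_t$, the entries at $x$ beyond $j_t$ are then within $O(\epsilon^2/m')$ of ideal in total variation.

We can therefore couple the run, one step at a time, to a sequence of independent ideal vectors. Except with probability $O(\epsilon^2)$, for every $t\le m'$ the two $t$th vectors agree beyond $j_{t-1}$.

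On this event the two sequences have the same fronts. Suppose this holds at time $t-1$. Neither front retreats, so each new front is determined by the surprisals of the layers beyond $j_{t-1}$. In those layers all $t$ pairs of vectors agree, because the earlier fronts are at most $j_{t-1}$.

Finite entries in deeper layers are smaller. By Lemma A, the $k$ best costs at time $t$ therefore agree in the two sequences, except with probability $o(\epsilon)$. Together with Eq. (6), this gives error at most $\epsilon/2$ for large $M$.

Finally, the logarithm of the number of leaves is at most

$$r\delta^2\frac{J(J+1)}2+J\Big(\frac{11\rho b}{\delta}+u_J+\ln\Gamma+1\Big)=\Big(\frac{1+\gamma}2+o(1)\Big)\rho\ln^2M.$$

Since $\gamma$ was arbitrary, this proves the upper bound in Eq. (3).

### 2.2 Proof that fewer functions do not

We let a teacher show progressively better points to a learner who knows the support of the prior. Each example that the learner fails to predict eliminates almost all remaining candidates for $f$. We show that nearly every example must be of this kind, since otherwise a search algorithm could imitate the teacher and violate Eq. (1).

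Let $P$ be faithful with support of size $K$. Passing to subsequences, we may assume that $\ln K\le\rho\ln^2M$ and that $k/\rho\to\beta\in[0,1]$. Fix $\gamma\in(0,1/4)$, with $\gamma<1-\beta$ if $\beta<1$. In this subsection and Appendix C put

$$r=(1-\gamma)\rho,\qquad\delta=L^{-2},\qquad p_i=e^{-i\delta},$$

$$G_i=\{x:f(x)\le qp_i\},\qquad A_i=G_i\setminus G_{i+1}.$$

**The learner.** The learner keeps a set $V$ of candidates, initially the whole support. To *settle* with tolerance $\lambda<1/2$, it does the following.

i) While there is an $x$ at which no value is shared by more than $(1-\lambda)|V|$ candidates, evaluate $f(x)$ and discard the candidates that disagree.

ii) Let the *guess* $g$ be the pointwise majority of $V$. Evaluate $f$ at $k$ points where $g$ is lowest.

iii) If all $k$ values agree with $g$, stop, leaving $V$ unchanged. Otherwise take one point of disagreement, discard the candidates that are wrong there, and return to (i).

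Ties are broken by a fixed rule. When a settled learner is shown an example $(x,f(x))$, it does nothing if $f(x)=g(x)$. Otherwise it discards the candidates that are wrong at $x$ and settles again.

Call a disagreement of either kind a *mistake*. A mistake multiplies $|V|$ by less than $\lambda$, and an evaluation in (i) multiplies it by at most $1-\lambda$. The true $f$ is never discarded.

**The teacher.** There is one stage, of unit duration, for each integer $i$ with $\gamma\ln M\le i\delta\le(1-\gamma)\ln M$, taken in increasing order. In stage $i$ the learner uses the tolerance $\lambda_i=p_iM^{\gamma/2}$, and begins by settling. Each $x\in A_i$ is then shown at the times of an independent Poisson process of rate

$$\nu_i=r/(np_i).$$

Up to the end of stage $l$, whatever the examples, step (i) uses at most $(\ln K)/\lambda_l$ evaluations. Step (ii) runs once per stage and once per mistake, hence $M^{o(1)}$ times. For large $M$ the learner thus makes at most

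$$\Delta=\lfloor M^{-\gamma/3}/p_l\rfloor \tag{8}$$

evaluations.

Call $f$ *regular* for stage $l$ if

$$\big||G_i|/(np_i)-1\big|\le\delta^2\quad\text{for } l-1/\delta\le i\le l+1.$$

Then $|A_i|=(1+O(\delta))\delta np_i$ for $l-1/\delta\le i\le l$. Call the settled learner *ahead* at a moment of stage $l$ if $g\le qp_l$ at $k$ or more points. By step (ii), a learner that is ahead has evaluated $k$ points of $G_l$. Appendix C proves the following.

**Lemma C:** Uniformly over the stages and the moments within them, with probability $1-o(1)$ the function is regular and the learner is not ahead.

On this event in stage $i$, the guess is correct at fewer than $k$ points of $A_i$, whereas $|A_i|\ge M^{\gamma-o(1)}$. The rate at which examples cause mistakes is then at least

$$\nu_i(|A_i|-k)=(1-o(1))r\delta.$$

Integrating over the stage, its expected number of mistakes is at least $(1-o(1))r\delta$. Each lowers $\ln|V|$ by at least $\ln(1/\lambda_i)$, and the total fall is at most $\ln K$. Taking expectations,

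$$\ln K\ge(1-o(1))\,r\delta\sum_i\Big(i\delta-\frac\gamma2\ln M\Big)=\Big(\frac{(1-\gamma)^2(1-2\gamma)}2-o(1)\Big)\rho\ln^2M.$$

Letting $\gamma\to0$ completes the proof of Eq. (3).

## 3 Fixed accuracy

One might hope that a generous error would permit polynomially many functions. This fails until the error is so large that Eq. (1) can be met by constant functions.

**Theorem:** Fix $k$ and $0<\epsilon<1/2$. If $M\to\infty$ and $\ln\ln n=O(\ln M)$, then

$$K=M^{\Theta(\ln M)}. \tag{9}$$

For $\epsilon\ge1/2$ we have $K\le2$.

**Proof:** For the last claim, give equal weight to the constant functions $1$ and $q$.

For the upper bound, suppose that $R=\ln K/\ln^2M\to\infty$ along a subsequence. Apply Eq. (3) with the smaller error $e^{-L'}$, where $L'=\min(\sqrt R,\sqrt{\ln M})$. This gives $R=O(L')$, a contradiction.

For the lower bound we may take $k=1$ and assume $\ln K\le\ln^2M$. Consider the algorithm that settles with $\lambda=M^{-1/4}$, and then evaluates unvisited points in a fixed order, handing each to the learner as an example. Repeated evaluations are answered from memory. All the settling uses at most $M^{1/3}$ evaluations. Date each mistake by the number of distinct evaluations made when it occurs.

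Choose an integer $D>2$ with $c=1-2\epsilon-2/D-e^{-D/2}>0$. Put

$$t_i=\lceil\sqrt M\rceil D^{2i},\qquad\theta_i=\lfloor q/(Dt_i)\rfloor,$$

and consider the $\Omega(\ln M)$ indices $i\ge0$ with $t_{i+1}\le M$. By Eq. (1), the algorithm reaches $\theta_i$ by time $2t_i$ with probability at most $2/D+\epsilon$. It does so by time $t_{i+1}$ with probability at least $1-e^{-D/2}-\epsilon$. So with probability at least $c$ its best cost improves during $(2t_i,t_{i+1}]$.

Such an improvement requires a mistake dated in $(t_i,t_{i+1}]$. Without one, any settling in progress ends by time $2t_i$. The minimum of $g$ has then been found, and all further costs in the interval agree with $g$.

The expected number of mistakes is therefore $\Omega(\ln M)$, and each lowers $\ln|V|$ by at least $\frac14\ln M$. QED.

## 4 Efficiently computable cost functions

The tables in Section 2.1 are not explicit. With a longer list we can use functions that are easy to compute, and control the whole history of the search as well. Let $E_t$ be the multiset of the $\min(k,t)$ lowest costs among the first $t$.

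**Theorem:** For all $n,q,k$ and $0<\epsilon<1/2$ there is a list of cost functions, indexed by all strings of

$$O\Big(\big(k+\log\tfrac{\log 2q}{\epsilon}\big)\,\log q\,\log\tfrac{nq}\epsilon\Big) \tag{10}$$

bits, whose members are computed by circuits of size polynomial in that length. For every algorithm, the law of $(E_1,\dots,E_n)$ under this list is within $\epsilon$, in total variation, of its law under the average over all $f$.

**Proof:** Put $\theta_0=q$ and $\theta_i=\lceil\theta_{i-1}/2\rceil$ until $\theta_{J-1}=1$, and put $\theta_J=0$. Let $Z_i$ take each integer value in $(\theta_i,\theta_{i-1}]$ with probability $1/(q-\theta_i)$, and be $\infty$ otherwise. For independent layers, telescoping shows that $\min_iZ_i$ is uniform on $\mathcal Y$. With $p_i=\max(\theta_i,1)/q$, we have $\Pr(Z_i<\infty)\le3p_i$.

Let $r=\lceil80(k+1+\ln(4J/\epsilon))\rceil$. Embed $\mathcal X$ in a field whose size $Q$ is the least power of two that is at least $2Jnq/\epsilon$. Let $\phi_i$ send a block of $\lfloor Q/(q-\theta_i)\rfloor$ consecutively numbered field elements to each finite value of $Z_i$, and the rest to $\infty$. For independent uniform polynomials $\psi_i$ of degree less than $r$, define

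$$f(x)=\min\{q,\ \phi_1(\psi_1(x)),\dots,\phi_J(\psi_J(x))\}.$$

This takes $Jr\log_2Q$ bits, and each layer is $r$-wise independent.

In hybrid $i$, layers $1,\dots,i$ come from the polynomials and the others are fully independent with their exact laws. Hybrid $0$ is the average over all $f$, and hybrid $J$ is our list. We compare hybrids $i-1$ and $i$ for a deterministic algorithm.

Points are never revisited, so the layers beyond $i$ may be drawn in advance as a sequence indexed by step. Condition on this sequence and on $\psi_1,\dots,\psi_{i-1}$. The first $T=\min(n,\lfloor r/(40p_i)\rfloor)$ steps now form a decision tree that queries layer $i$. Let $\pi\le3p_i$ be the probability that $\phi_i$ of a uniform element is finite.

First replace $\psi_i$ by a fully random function. Consider a path with $s<r$ finite answers, whose individual probabilities have product $w$. Apply inclusion–exclusion to its other $T-s$ answers. The truncations at orders $r-s-1$ and $r-s$ bracket the probability of the path, and each of their terms involves at most $r$ points. The replacement therefore changes that probability by at most $w\binom{T-s}{r-s}\pi^{r-s}$.

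Sum over these paths, and add the probability of $r$ or more finite answers under full independence. The total variation distance is at most

$$\sum_{s=0}^r\binom Tr\binom rs\pi^r\le\Big(\frac{2eT\pi}r\Big)^r\le2^{-r}\le\frac\epsilon{4J}.$$

Passing to the exact law of $Z_i$ adds at most $nq/Q\le\epsilon/(2J)$. So the two hybrids can be coupled to agree for $T$ steps, except with probability $3\epsilon/(4J)$.

Suppose that $T<n$ and $i<J$. By Eq. (5), except with probability $\epsilon/(4J)$, at least $k$ of these steps have a finite entry beyond layer $i$. All later $E_t$ are then determined by the sequence drawn in advance, which the hybrids share. For $i=J$, the same estimate gives $k$ costs equal to $1$, after which $E_t$ is constant.

Adjacent hybrids thus differ by at most $\epsilon/J$, and summing over $i$ proves the claim. QED.

For instance, with $n=q=2^d$, $k\le d$ and $\epsilon=2^{-d}$, descriptions of $O(d^3)$ bits suffice, even for searches of $2^d$ steps. No cryptographic assumption is involved.

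## 5 Discussion and Future Work

### 5.1 Discussion

A class of problems is often said to escape the NFL theorem because it is small, or is not closed under permutation, or contains only functions with short descriptions. The family in Section 4 has all three properties. Yet the best costs found on it have the same law for every algorithm, up to an exponentially small error. These properties alone therefore guarantee no appreciable advantage in optimization.

Nor does the ability to learn a great deal about $f$. In both constructions an algorithm may come to predict most values of the function. What it learns concerns costs no better than those it has already found. Equation (3) measures the randomness needed to keep it in that position: about $\rho$ unpredicted costs each time the search lengthens by a factor $e$, each carrying about $\ln t$ nats at time $t$.

### 5.2 Future work

We have not found the leading constant for fixed $\epsilon$, nor the exact behavior when $k$ or $1/\epsilon$ is a power of $M$. It also remains open whether efficiently computable functions can attain the constant in Eq. (3). Finally, one could ask the same question for other performance measures, or for permutation-invariant priors other than the uniform one.

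## A Proof related to the position of the front

We prove Lemma A, in the notation of Section 2.1. Let $N_i$ count the finite entries in layer $i$, and let $H_l$ count the vectors with a finite entry beyond layer $l$. The variables $N_1,\dots,N_l,H_l$ are independent binomials. Writing $\tau=tp_l$, the mean of $H_l$ is at least $\tau-\epsilon^2$.

We must bound the probability that, for some $l\ge1$, the front is $l$ and $H_l<k$. The constants in $O(\cdot)$ below are absolute.

1) Consider the $l$ with $\tau>5\rho$. The events $H_l<k$ increase with $l$. By Eq. (5), their union has probability at most $\epsilon^2$.

2) Suppose that $\tau\le5\rho$ and $p_l>\delta$. Then $t\le5\rho/\delta$ and $u_l\le2b$, so $s_l\le tu_l<\kappa_l$. The front cannot be $l$.

3) In the remaining case $\tau\le5\rho$ and $p_l\le\delta$. For small $\delta$ this gives $l\ge2/\delta$. In the window $l-1/\delta<i\le l$ we have

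$$t\pi_i=(1+O(\delta))\,\delta\tau e^{(l-i)\delta}\le\rho.$$

Since $-\ln(1-\pi_i)\le2\pi_i$, it follows that $s_i\le N_iu_l+2\rho$. Also $\kappa_i\ge r\delta u_l+2\rho$. If the front is $l$, then $\sum_{j<i\le l}(s_i-\kappa_i)\ge0$ for every $j<l$, and so

$$\sum_{j<i\le l}N_i\ge r\delta(l-j)\qquad(l-1/\delta\le j<l). \tag{11}$$

4) In particular $N_l\ge1$, which has probability $O(\delta\tau)$. Summing a geometric series, the $l$ with $\tau\le\epsilon^2$ contribute $O(\epsilon^2)$ in total. Only $O(\rho/\delta)$ values of $l$ remain.

5) For each of these put

$$z=1-k/r,\qquad\zeta=\ln(r/k)-z\ge0,\qquad y_i=\max\{0,\ z-(l-i)\delta\}.$$

The $y_i$ are nonnegative and nondecreasing across the window. A nonnegative combination of the inequalities (11) therefore gives

$$\sum y_iN_i\ge r\delta\sum y_i\ge rz^2/2.$$

Apply Markov's inequality to $\exp(\sum y_iN_i-\zeta H_l)$. The logarithm of the probability that Eq. (11) holds and $H_l<k$ is at most

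$$-\frac{rz^2}2+\zeta k+\sum_it\pi_i(e^{y_i}-1)-(\tau-\epsilon^2)(1-e^{-\zeta}).$$

6) Up to $O(\delta\rho)$, the sum over $i$ equals

$$\tau\int_0^ze^v(e^{z-v}-1)\,dv=\tau\big(1-(1-z)e^z\big)=\tau(1-e^{-\zeta}).$$

The terms in $\tau$ cancel, leaving

$$-rz^2/2+\zeta k+O(\delta\rho)=-I(r)+O(\delta\rho).$$

7) By Eq. (2),

$$I(r)-L\ge\tfrac12\int_\rho^r(1-\rho/y)^2dy=c_\gamma\rho,$$

where $c_\gamma>0$ depends only on $\gamma$. Choose $\delta$ so that the error in step 6 is at most $c_\gamma\rho/2$. The remaining $l$ then contribute $O(\rho/\delta)\,\epsilon\,e^{-c_\gamma\rho/2}=o(\epsilon)$. QED.

## B Proof related to the tree of cost functions

We prove Lemma B. Choose all table entries independently, those at depth $i$ with the law of $Z_i$. Put $\xi=\epsilon^2/(m'J)$.

1) Fix a safe $(j,\omega)$ and a node $v$ of depth $j$. Let $R_l$ count the descendants of $v$ at depth $l$ whose paths agree with $\omega$ in layers $j+1,\dots,l$, with $R_j=1$. Put

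$$\mu_l=\prod_{j<i\le l}B_ie^{-s_i(\omega)}.$$

Safety gives $\mu_l\ge\Gamma$ for $l>j$.

2) Given the tables at smaller depths, $R_l$ is $\mathrm{Bin}(R_{l-1}B_l,e^{-s_l(\omega)})$. Suppose each earlier count was within a factor $1\pm\xi$ of its conditional mean. Then the conditional mean of $R_l$ is at least $(1-\xi)^J\mu_l\ge\Gamma/2$. By the Chernoff bound, the first failure occurs at depth $l$ with probability at most $2e^{-\xi^2\Gamma/6}$.

3) There are at most $(n+1)^{m'}(1+\delta/\eta)^{Jm'}$ patterns and $(J+1)\prod_iB_i$ nodes. Since $\ln n=M^{O(1)}$, the logarithm of the number of triples $(v,\omega,l)$ is at most $M^{O(1)}+J\ln\Gamma$. If $\Gamma$ is a sufficiently large fixed power of $M$, then with positive probability no failure occurs.

4) For such tables $R_J=(1+O(J\xi))\mu_J$ in every case. Dividing by $\prod_{i>j}B_i$ gives Eq. (7). QED.

## C Proof related to imitating the teacher

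We prove Lemma C, in the notation of Section 2.2. To *sample at intensity $\sigma$* means to give each point an independent Poisson number of copies with mean $\sigma$, and to evaluate every point that has a copy.

1) We begin with regularity. Every index $i$ in its definition satisfies $p_i\ge M^{\gamma-1}/e$. Put $W=\exp(-|G_i|/(np_i))$. For $c=1,2$, a sample at intensity $c/(np_i)$ misses $G_i$ with probability $\mathbb EW^c$. The sample has more than $m$ points with probability $O(M^{-\gamma})$. By Eq. (1), $\mathbb EW^c$ is within $\epsilon+O(M^{-\gamma})$ of its value under the uniform prior.

Under the uniform prior, $|G_i|/(np_i)$ has mean $1+O(M^{-\gamma})$ and variance $O(M^{-\gamma})$. So that value is $e^{-c}+O(M^{-\gamma/2})$. Hence $\mathbb E(W-e^{-1})^2=O(\epsilon)$ under $P$. By Chebyshev's inequality and a union over $O(1/\delta)$ indices, $f$ is irregular for a given stage with probability

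$$O(\epsilon\delta^{-5})=O(L^{10}e^{-L})=o(1).$$

2) Suppose the rest of the lemma fails. Along a subsequence there are then a stage $l$ and a moment in it at which the learner is ahead with probability at least a constant $\alpha>0$. We build a search algorithm from them, with a parameter $\tau\le\rho$ chosen below.

Sample at intensity $\sigma=\tau/(np_l)$, and let $T$ be the number of points evaluated. For each stage $i\le l$, keep each copy of a point of $A_i$ with probability $\min(1,\nu_i/\sigma)$, and give it a uniform time in that stage. The algorithm can do this because it has seen the costs of the sampled points. Run the learner on these examples up to the chosen moment, answering repeated evaluations from memory. Then continue arbitrarily until $T+\Delta$ points have been evaluated, with $\Delta$ as in Eq. (8).

3) Let $\mathcal E$ be the event that the sample has fewer than $k$ copies in $G_l$ and the simulated learner ends up ahead. With $\theta=\lfloor qp_l\rfloor$, this event implies $C_T(\theta)<k\le C_{T+\Delta}(\theta)$.

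The time $T$ depends only on the algorithm's coins. By Markov's inequality, $T+\Delta>m$ with probability at most $M^{-\gamma+o(1)}\le\epsilon$, and in that case we abandon the run. Otherwise apply Eq. (1) at times $T$ and $T+\Delta$ and subtract. This gives

$$\Pr(\mathcal E)\le\epsilon+2\epsilon+\Delta p_l\le4\epsilon. \tag{12}$$

4) If $\beta=1$, take $\tau=(1-\gamma/2)\rho$. Then $\sigma\ge\nu_i$ for all $i\le l$, so the examples have exactly the teacher's law. For regular $f$, the number of copies in $G_l$ is Poisson with mean at most $(1-\gamma/4)k$, and $k\to\infty$. Thus $\Pr(\mathcal E)\ge\alpha-o(1)$, contradicting Eq. (12).

5) If $\beta<1$, put $z=1-k/r$, which is bounded away from zero, and take $\tau=re^{-z}$. Then $\nu_i/\sigma=e^{y_i}$, where $y_i=z-(l-i)\delta$.

Define a tilted experiment by raising the sampling intensity to $\nu_i$ on each $A_i$ with $i\le l$ and $y_i>0$. In this experiment the examples have exactly the teacher's law. If $N_i$ is the number of copies in $A_i$, the log likelihood ratio of the tilted to the actual experiment is

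$$\Lambda=\sum_{i\le l:\ y_i>0}\big[N_iy_i-|A_i|\nu_i(1-e^{-y_i})\big].$$

6) For regular $f$, under the tilt these $N_i$ are independent Poisson variables with means $(1+O(\delta))r\delta$. So $\Lambda$ has variance $O(\rho)$ and mean $\Lambda_0+o(\rho)$, where

$$\Lambda_0=r\int_0^z(y-1+e^{-y})\,dy=r\Big(\frac{z^2}2-z+1\Big)-\tau.$$

Also, by Markov's inequality, $N_l\ge k/\sqrt L$ has probability $O(\rho/(kL^{3/2}))=o(1)$.

Let $\mathcal E'$ be the event that $f$ is regular, the learner ends up ahead, and $N_l<k/\sqrt L$. With tilted probability at least $\alpha/2$, both $\mathcal E'$ and $\Lambda\le\Lambda_0+o(\rho)$ hold. In the actual experiment, therefore,

$$\Pr(\mathcal E')\ge e^{-\Lambda_0-o(\rho)}.$$

7) Given $f$, the number of copies in $G_{l+1}$ is independent of $\mathcal E'$, because those copies are never shown to the learner. For regular $f$ it is Poisson with mean $(1+O(\delta))\tau$. By Stirling's formula, it equals $\lfloor k-k/\sqrt L\rfloor$ with probability

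$$\exp\big(-\tau+k-k\ln(k/\tau)+o(\rho)\big).$$

When this happens together with $\mathcal E'$, there are fewer than $k$ copies in $G_l$, so $\mathcal E$ occurs. Using $\tau=re^{-z}$ and $z=1-k/r$,

$$-\ln\Pr(\mathcal E)\le r\Big(\frac{z^2}2-z+1\Big)-k+k\ln\frac kr+kz+o(\rho)=I(r)+o(\rho).$$

8) By Eq. (2), $L-I(r)\ge\gamma\rho z^2/2$. Hence $\Pr(\mathcal E)/\epsilon\to\infty$, again contradicting Eq. (12). QED.
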